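\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\maj}{\operatorname{maj}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\score}{\operatorname{score}}
\newcommand{\Par}{\mathrm{Parity}_\rho}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Fitted \(Q\)-Iteration without Bellman Completeness:\\
A Computational Threshold That Occupancy Weighting Cannot Move}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For off-policy evaluation, occupancy weighting replaces Bellman completeness
while keeping the algorithm a sequence of regressions. We show that no efficient
method does the same for control. We study a very favorable case: there are two
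actions, the optimal \(Q\)-function is linear, and the optimal policy has
exactly the state distribution of the data. The learner seeks the best policy
whose action probabilities are within a factor \(1\pm\eps\) of the behavior
policy; \(\eps=1\) is ordinary control. Polynomially many samples suffice for
every \(\eps\). Computation is governed by \(\Lambda=\eps^2/(1-\gamma)\).
A polynomial statistical-query algorithm exists if and only if \(\Lambda\) is
bounded. Up to a constant factor, this is the range in which \emph{unweighted}
fitted \(Q\)-iteration already contracts. Under standard assumptions on noisy
parities, the threshold holds for all algorithms up to logarithmic factors, and
the factor \(e^{o(\Lambda)}\) times a polynomial is not enough running time.
These conditional bounds allow full trajectories and reward-free interaction
with the environment. Control can therefore be intractable even as the optimal
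state-action occupancy ratio tends uniformly to one.
\end{abstract}

\section{Introduction}

Fitted \(Q\)-iteration (FQI) learns a policy from offline data by solving a
sequence of regression problems. Its guarantees usually assume Bellman
completeness \citep{chen2019}. Realizability and coverage cannot take the place
of that assumption, even with unlimited computation \citep{foster2022,jia2024}.

For the evaluation of a given policy, \citet{vdlk2025a} identify the obstacle as
a mismatch of norms. Once each regression is weighted by the occupancy ratio of
the target policy, the projected Bellman operator contracts. Realizability of
the value function and of the ratio then suffices, and no saddle-point problem
has to be solved. The natural next question is whether control admits the same
remedy. There are two reasons to think so. Joint realizability of the optimal
value function and its occupancy ratio is statistically sufficient under an
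action gap \citep{chen2022}. Moreover, reweighted soft FQI contracts near the
optimum \citep{vdlk2025b}. What is missing is an efficient global algorithm that
assumes realizability only at the optimum.

We show that such an algorithm does not exist, and we locate the point at which
control becomes intractable. To remove ratio estimation from the problem, we
assume that the optimal policy leaves the state distribution of the data
unchanged. Its state occupancy ratio is then known and equal to one. To vary the
difficulty continuously, we let the learner change each action probability by a
factor of at most \(1\pm\eps\). With \(H=(1-\gamma)^{-1}\), the relevant
quantity turns out to be
\[
\Lambda:=H\eps^2 .
\]
The product of \(H\) importance weights has second moment
\((1+\eps^2)^H=e^{\Theta(\Lambda)}\). This is the curse of horizon that
occupancy ratios were introduced to avoid \citep{liu2018,kallus2022}. In our
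setting it is absent from the sample complexity, but it returns in the running
time.

\begin{enumerate}
\item \textbf{An exact computational threshold.}
Polynomial statistical-query learning is possible if and only if
\(\Lambda=O(1)\), although polynomially many samples suffice for every
\(\Lambda\). This result is unconditional. It covers every way of choosing or
adapting regression weights from averages over transitions.

\item \textbf{Hardness with vanishing distribution shift.}
If learning parity with noise is hard, then for every fixed
\(\vartheta\in(0,1/2]\) no polynomial-time algorithm succeeds at
\(\eps=H^{-1/2+\vartheta}\). For \(\vartheta=1/2\) this is ordinary control. For
smaller \(\vartheta\), the optimal state-action occupancy is within a factor
\(1\pm o(1)\) of the data distribution.

\item \textbf{A computational curse of horizon.}
If sparse noisy parities are hard, no algorithm runs in polynomial time
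multiplied by \(e^{o(\Lambda)}\).
\end{enumerate}

\subsection{Related Work}

\paragraph{Occupancy weighting.}
Weighted fitted evaluation \citep{vdlk2025a} and fitted ratio evaluation
\citep{vdlk2026} together evaluate a policy without any completeness condition.
For control, \citet{vdlk2025b} obtain global convergence by annealing, assuming
that the class approximates the soft-optimal \(Q\)-function along the whole
temperature path. Our results show that an efficient algorithm needs some
assumption beyond realizability and coverage at the final target.

\paragraph{Offline control under realizability.}
\citet{chen2022}, \citet{uehara2023}, and \citet{liu2026} prove polynomial
sample complexity when \(Q^\star\) and one dual function are realizable. Their
estimators optimize over a confidence set or a minimax objective. Our hard
instances have a realizable value function, a realizable ratio, optimal-policy
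concentrability at most two, and an inverse-polynomial action gap. Efficient
offline optimization has been studied under the stronger assumption that every
policy has a linear value function \citep{zheng2026}.

\paragraph{Lower bounds.}
The offline lower bounds of \citet{wang2021}, \citet{foster2022}, and
\citet{jia2024} are statistical and rely on a shift in the state distribution.
The closest computational results are those of \citet{kane2022,kane2023}, who
prove hardness of interactive learning with linear optimal values when no data
covering a good policy are supplied; see also \citet{karimi2025}.
\citet{golowich2024} use noisy parities to separate exploration from regression,
and \citet{rohatgi2025} prove further separations of this kind. We know of no
earlier lower bound in which the optimal policy has the state distribution of
the data.

\paragraph{Techniques.}
The correlation between majority and parity was used by \citet{kalai2008} to
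prove hardness of agnostic halfspace learning. Embedding a linear function of
the secret in a noisy parity is the key-dependent encryption trick of
\citet{applebaum2009}. Our query bound uses the Fourier argument of
\citet{blum1994} and a dual polynomial on hidden coordinates, as in
\citet{sherstov2011}. The new ingredient is an MDP in which these devices yield
an exactly linear \(Q^\star\) and an exactly unchanged state distribution.

\subsection{Preliminaries}

We consider an MDP with a finite but arbitrarily large state space, actions
\(a\in\{-1,1\}\), and discount \(\gamma=1-1/H\) for an integer \(H\ge2\). A
kernel gives the joint law of the reward \(R\in[-1,1]\) and next state \(S'\)
given \((S,A)\). The behavior policy \(\pi_b\) is uniform. Write a policy as
\(\pi(a\mid s)=\{1+a\,t_\pi(s)\}/2\) and call \(t_\pi\) its \emph{tilt}. For
\(\eps\in(0,1]\), let
\[
\Pi_\eps:=\{\pi:\ |t_\pi(s)|\le\eps\ \text{for all }s\}.
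\]
These are the conservative mixtures \((1-\eps)\pi_b+\eps\pi'\) of
\citet{kakade2002}, and \(\Pi_1\) contains every policy. Define
\[
V_Q(s):=\frac{Q(s,1)+Q(s,-1)}2+\eps\,\frac{|Q(s,1)-Q(s,-1)|}2,
\qquad
(\mathcal TQ)(s,a):=\E[R+\gamma V_Q(S')\mid s,a].
\]
The greedy policy \(\pi_Q\) has tilt \(\eps\sgn\{Q(s,1)-Q(s,-1)\}\), with
\(\sgn0=1\). Let \(Q^\star\) be the fixed point of \(\mathcal T\), let
\(V^\star:=V_{Q^\star}\), and let \(\pi^\star:=\pi_{Q^\star}\). This policy is
optimal in \(\Pi_\eps\).

Logged states have law \(\nu\). We write \(\nu_b:=\nu\otimes\pi_b\) and
\(\|\cdot\|_p\) for the \(L^p(\nu_b)\) norm. Let \(J(\pi)\) be the discounted
return from \(S_0\sim\nu\), let \(J^\star:=J(\pi^\star)\), and let \(d^\pi\) be
the corresponding normalized discounted occupancy. Telescoping gives
\begin{equation}\label{eq:pd}
J(\pi)=J^\star+H\,\E_{d^\pi}[Q^\star(S,A)-V^\star(S)].
\end{equation}
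We impose the following conditions.

\begin{enumerate}[label=\textbf{C\arabic*},ref=C\arabic*,leftmargin=2.5em]
\item\label{c1}\textbf{Linear realizability.}
\(Q^\star=\phi^\top\theta^\star\) for a known feature map into \(\mathbb R^d\)
with \(\|\phi\|\le B\) and \(\E_{\nu_b}[\phi\phi^\top]=I\).
\item\label{c2}\textbf{Stationary data.}
The law \(\nu\) is stationary under \(\pi_b\).
\item\label{c3}\textbf{Matched occupancy.}
The law \(\nu\) is also stationary under \(\pi^\star\).
\end{enumerate}

Condition~\ref{c1} implies \(d\le B^2\) and \(\|\theta^\star\|\le H\).
Condition~\ref{c3} makes the optimal state-action ratio equal to
\(\pi^\star/\pi_b\in[1-\eps,1+\eps]\), whatever the occupancy discount. This
ratio is determined by \(\theta^\star\), so joint realizability holds. If
\(\pi^\star\) were given, the method of \citet{vdlk2025a} would have exact
weights and would evaluate it by least squares.

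A learner \emph{solves} an instance if it outputs \(\widehat\pi\in\Pi_\eps\)
with \(\E J(\widehat\pi)\ge J^\star-1\). \emph{Polynomial} means polynomial in
\(B\) and \(H\), and so allows polynomial dependence on \(d\). By
\eqref{eq:pd}, the greedy policy of \(\phi^\top\theta\) loses at most
\(2HB\|\theta-\theta^\star\|\). To solve an instance it is therefore enough to
estimate \(\theta^\star\) within \(1/(4HB)\), with failure probability at most
\(1/(4H)\).

\subsection{Standard FQI and Its Contraction Radius}

\begin{lemma}[Bellman Lipschitz bound in the offline norm]\label{lem:contract}
Under Condition~\ref{c2}, for every \(p\ge2\) and all \(Q,Q'\),
\[
\|\mathcal TQ-\mathcal TQ'\|_p\le\gamma(1+\eps^2)^{1/p}\,\|Q-Q'\|_p .
\]
\end{lemma}

Least-squares projection is nonexpansive for \(p=2\). Unweighted population FQI
therefore contracts when \(\gamma^2(1+\eps^2)<1\), and in particular when
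\(\Lambda\le2\). This is the condition \(\beta>\gamma^2\) of \citet{vdlk2025a},
with \((1+\eps^2)^{-1}\) in the role of \(\beta\). The question is how far beyond
this range any efficient method can go.

\section{Control with Matched Occupancies}

The two upper bounds in this section use independent transitions. They provide
the benchmarks for the lower bounds of Section~\ref{sec:lower}.

\subsection{Estimation with Polynomially Many Samples}

Write \(V_\theta\) and \(\pi_\theta\) for the value and greedy policy of
\(\phi^\top\theta\). Let \(\Theta\) be the ball of radius \(H\) and \(P_n\) the
empirical average. Define
\begin{align*}
\ell_{\theta,\theta'}&:=2\pi_{\theta'}(A\mid S)\,
\mathbf 1\{V_{\theta'}(S)>V_\theta(S)\}\,
\{R+\gamma V_\theta(S')-V_\theta(S)\},\\
F_n(\theta)&:=P_nV_\theta(S)+2H\sup_{\theta'\in\Theta}P_n\ell_{\theta,\theta'} .
\end{align*}
Let \(\bar\theta\) minimize \(F_n\) over \(\Theta\) to within \(1/n\), and set
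\(\widehat\theta:=P_n[\phi(S,A)\{R+\gamma V_{\bar\theta}(S')\}]\). This estimator
combines the pessimistic selection of \citet{chen2022} with critics built from
pairs of candidates, as in \citet{vdlsk2026}.

\begin{theorem}[Finite-sample error bound]\label{thm:stat}
Assume Conditions~\ref{c1}--\ref{c3}. There is a universal \(C\) such that, for
every \(\eps\in(0,1]\) and \(\tau\in(0,1)\), with probability at least
\(1-\tau\),
\[
\|\widehat\theta-\theta^\star\|\le CB^2H^2\sqrt{\frac{d+\log(2/\tau)}n}.
\]
\end{theorem}

The bound does not depend on \(\Lambda\). The objective \(F_n\), however, is
nonconvex.

\subsection{Calibrated Fitted \(Q\)-Iteration}

By Lemma~\ref{lem:contract}, \(\mathcal T\) contracts in \(L^p(\nu_b)\) once
\(p\ge2\Lambda\). Algorithm~\ref{alg} uses a regression step that nearly
preserves this contraction. The step is the boosting procedure for
multicalibration \citep{hebert2018}, with polynomial tests \citep{gopalan2022}.

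\begin{algorithm}[ht]
\caption{\textbf{Calibrated Fitted \(Q\)-Iteration}}\label{alg}
\begin{algorithmic}[1]
\STATE Given \(\eta\in(0,1]\), let \(p\) be the least even integer with
\(p\ge\max\{2,2\Lambda\}\)
\STATE Set \(K=\lceil2H\log(4H/\eta)\rceil\), \(\mu=\{\eta/(24B^2H^2)\}^p\), and
\(\widehat Q^{(0)}\equiv0\)
\FOR{\(l=0,\ldots,K-1\)}
\STATE \(f\gets0\)
\REPEAT
\STATE For each monomial \(m\) of degree \(p-1\) in \((f/H,\phi/B)\), use fresh
data to compute \(\widehat c_m\) within \(H\mu/4\) of
\(\E[m(S,A)\{R+\gamma V_{\widehat Q^{(l)}}(S')-f(S,A)\}]\)
\STATE If some \(|\widehat c_m|>3H\mu/4\), replace \(f\) by
\(f+\sgn(\widehat c_m)H\mu\,m/2\), clipped to \([-H,H]\)
\UNTIL{no update is made}
\STATE \(\widehat Q^{(l+1)}\gets f\)
\ENDFOR
\STATE Output an estimate \(\widehat\theta\) within \(\eta/2\) of
\(\E[\phi\,\widehat Q^{(K)}]\)
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Polynomial time for bounded \(\Lambda\)]\label{thm:alg}
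Assume Conditions~\ref{c1}--\ref{c2}. With probability at least \(1-\tau\),
Algorithm~\ref{alg} returns \(\widehat\theta\) with
\(\|\widehat\theta-\theta^\star\|\le\eta\), using
\((BH/\eta)^{O(1+\Lambda)}\log(2/\tau)\) samples and arithmetic operations.
\end{theorem}

\section{Main Lower Bounds}\label{sec:lower}

\subsection{A Linear \(Q\)-Function Hidden by Parities}\label{sec:construction}

Fix \(\rho\in(0,1)\) and integers \(k\ge5\), \(D\ge2\), and \(H\ge2k\), with
\(k\equiv1\pmod4\). Set
\begin{equation}\label{eq:constants}
\alpha:=\frac\rho3,\quad
\delta:=\frac\alpha{1+\alpha},\quad
g:=\frac\delta k,\quad
\kappa:=2^{1-k}\binom{k-1}{(k-1)/2},\quad
L:=\frac{\gamma\eps\alpha g\kappa}{2(1-\gamma^2)} .
\end{equation}

\paragraph{States.}
All matrices below have \(D\) columns and rows indexed by \(\mathbb Z_H\). A
\emph{window} \(W\) is a set of \(k\) cyclically consecutive rows. A state is a
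pair \(s=(y,x)\). The \emph{ledger} \(y\) is a sign matrix. The \emph{offer}
\(x\) has sign entries in the rows of some window \(W\) and zeros elsewhere. A
uniform offer has a uniform window and independent uniform signs.

The \emph{secret} \(u\) is a matrix whose rows are signed standard basis
vectors. We call its nonzero entries the secret positions. Define
\[
Z(y):=\langle u,y\rangle,\qquad
z(x):=\langle u,x\rangle,\qquad
\maj(x):=\sgn z(x),\qquad
\chi(x):=\prod_{j\in W}u_j\cdot x_j .
\]
The instance also depends on an odd function \(G\) of the ledger with
\(|G|\le L\), which serves as a bounded substitute for \(Z\). Put
\[
\lambda(y):=\alpha G(y)/L,\qquad
o(y):=(1-\gamma^2)\{Z(y)-G(y)\}/3 .
\]
Since \(|Z|\le H\), \(L\le H/2\), and \(1-\gamma^2\le2/H\), we have
\(|o|\le1\).

Let \(\E_0\) denote expectation when \(x\) is a uniform offer and, given \(x\),
the variables \(i\in W\), \(\xi\in\{\pm1\}^D\), and \(\omega\in\{\pm1\}\) are
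independent and uniform. Relative to this law, define the positive density
\begin{equation}\label{eq:density}
p_y(x,i,\xi,\omega):=1+\chi(x)\{\lambda(y)+\alpha\omega-\alpha\,u_i\cdot\xi\}.
\end{equation}
Its \(x\)-marginal has density \(1+\lambda(y)\chi(x)\). Under \(\nu\), the ledger
is uniform and the offer has this conditional density.

\paragraph{Transitions.}
At state \((y,x)\) and action \(a\):
\begin{enumerate}[itemsep=0pt]
\item Draw \((i,\xi,\omega)\) from \(p_y\) conditionally on \(x\).
\item Let \(\zeta=x_i\) with probability \(\delta\), and \(\zeta=\xi\) otherwise.
\item Obtain \(y'\) from \(y\) by replacing row \(i\) with \(a\zeta\).
\item Draw an offer \(x'\) with density \(1+\lambda(y')\chi(x')\), and
independently a sign \(\omega'\) with mean \(o(y')\).
\item Move to \((y',x')\) with reward
\(R=\{(1-\delta)a\omega+ga/2+3\omega'\}/5\).
\end{enumerate}

Let \(\widetilde y\) be \(y\) with the rows in \(W\) multiplied by \(1-1/k\), and
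define
\[
\score_u(\pi):=\E_{d^\pi}[A\,z(X)]/(\eps k\kappa).
\]

\begin{proposition}[Exact realizability and matched occupancies]\label{prop}
For every \(u\) and \(G\) as above, the following hold.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item With \(c:=(H-1)\eps gk\kappa\),
\[
Q^\star(s,a)=\tfrac15\bigl[c+\langle u,\widetilde y\rangle
+ga\{z(x)+\tfrac12\}\bigr].
\]
The optimal tilt is \(\eps\maj(x)\), and the action gap is at least \(g/5\).
\item Conditions~\ref{c1}--\ref{c3} hold with \(d=2HD+2\), \(B^2=2d\), and a
feature map that does not depend on \(u\) or \(G\).
\item \(J(\pi_b)=0\) and \(J^\star=H\eps gk\kappa/5\). Every \(\pi\in\Pi_\eps\)
satisfies \(|\score_u(\pi)|\le1\) and
\[
J(\pi)/J^\star\le\score_u(\pi)+\sqrt{2/k}.
\]
\end{enumerate}
\end{proposition}

The mechanism is as follows. An action copies part of the offer into the ledger.
The ledger has value because it biases the parity of later offers, which changes
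how often \(\pi^\star\) collects the bonus \(ga/2\). Under \(\pi^\star\), copying
alone would push the ledger toward \(u\). The row \(\xi\) pushes it back by
exactly the same amount, because majority has equal correlation with one bit and
with the parity. The reward \(a\omega\) refunds the value that \(\xi\) removes,
so \(Q^\star\) stays linear. Every dependence of the kernel on \(u\) carries a
parity factor, except for the remainder \(o\). The two lower bounds differ in
how they hide this remainder.

\subsection{The Exact Threshold for Statistical Queries}

A statistical-query learner \citep{kearns1998} adaptively chooses \(N\)
functions \(f(s,a,r,s')\in[-1,1]\). For each, it receives the mean under the
logged transition law, up to an adversarial error of at most \(\Delta\). The
queries and the output policy may be arbitrarily hard to compute. The model
captures weighted least squares, fitted ratio estimation, and gradient methods
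for minimax objectives, whenever these tolerate errors of size \(\Delta\) in the
averages they use.

\begin{theorem}[Statistical-query lower bound]\label{thm:sq}
There is a universal \(C\) with the following property. Let \(k\ge101\) with
\(k\equiv1\pmod4\), and suppose that \(\Lambda\ge Ck^5\) and \(D\ge H\). For
every learner with \(N/\Delta^2\le D^{k-1}/128\), there are an instance
satisfying Conditions~\ref{c1}--\ref{c3}, with \(d=2HD+2\) and \(B^2=2d\), and
valid query answers for which
\[
\E J(\widehat\pi)\le J^\star/2\le J^\star-\sqrt H .
\]
\end{theorem}

For large \(\Lambda\), the exponent of the dimension in the query complexity thus
lies between \(\Omega(\Lambda^{1/5})\) and \(O(\Lambda)\) when \(B^2=O(d)\).

\begin{corollary}[Exact threshold]\label{cor:threshold}
Let \(\eps=\eps(H)\) be any sequence in \((0,1]\). A statistical-query learner
with polynomial \(N\) and \(1/\Delta\) that solves all instances satisfying
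Conditions~\ref{c1}--\ref{c3} exists if and only if
\(\sup_H H\eps(H)^2<\infty\).
\end{corollary}

\subsection{Hardness for Arbitrary Algorithms}

We now give the learner more access. It receives independent stationary behavior
trajectories of any prescribed lengths, with \(n\) transitions in total. It may
also start episodes from \(\nu\), choose the actions, and observe the states but
not the rewards. In particular, it can sample the occupancy of any policy it
proposes. It runs in time \(T\ge n\) and outputs a randomized circuit \(\pi'\),
which represents \(\widehat\pi=(1-\eps)\pi_b+\eps\pi'\). Arithmetic operations
and biased coin flips have unit cost.

In the problem \(\Par(k,D)\), one draws independent pairs \((x^0,\ell)\), where
\(x^0\) is a uniform \(k\times D\) sign matrix and \(\ell\) is a sign. In the
\emph{null} case, \(\ell\) is uniform and independent of \(x^0\). In the
\emph{planted} case, \(\E[\ell\mid x^0]=\rho\prod_jx^0_{j,\iota_j}\) for unknown
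\(\iota\in[D]^k\). A solver must name the case with probability at least
\(2/3\), for every \(\iota\).

\begin{theorem}[Reduction from noisy parity]\label{thm:lpn}
There are constants \(C_\rho\) and \(C_0\), the latter universal, with the
following property. Let \(k\ge5\) with \(k\equiv1\pmod4\), let \(D\ge2\), let
\(H\) be a multiple of \(k\), and suppose that
\begin{equation}\label{eq:budget}
\Lambda\ge C_\rho\,k^4\log(4k^2n).
\end{equation}
Then there is a family of instances satisfying Conditions~\ref{c1}--\ref{c3},
with \(d=2HD+2\), \(B^2=2d\), \(J(\pi_b)=0\), and \(J^\star\ge2\sqrt H\), such
that any learner with
\[
\E J(\widehat\pi)\ge\frac5{\sqrt k}\,J^\star
\]
on every member yields a solver for \(\Par(k,D)\) with running time
\((TdH)^{C_0}\).
\end{theorem}

Thus even a vanishing fraction of the available improvement is hard to obtain.
We apply the theorem under three standard assumptions, each for some fixed
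\(\rho\in(0,1)\).

\begin{enumerate}[label=\textbf{H\arabic*},ref=H\arabic*,leftmargin=2.5em]
\item\label{h1}\textbf{Noisy parity.}
\(\Par(k,2)\) has no solver running in time polynomial in \(k\).
\item\label{h2}\textbf{Subexponential hardness.}
For some \(c\in(0,1)\), \(\Par(k,2)\) has no solver running in time
\(O(2^{k^c})\).
\item\label{h3}\textbf{Sparse noisy parity.}
For every \(c\), there is a \(k\) for which \(\Par(k,D)\) has no solver running
in time \(O(D^c)\).
\end{enumerate}

These follow from the usual formulations. An ordinary noisy parity sample
\((v,\ell)\) on \(k\) bits becomes a sample of \(\Par(k,2)\) by taking rows
\((e_j,e_jv_j)\) and label \(\ell\prod_je_j\), for uniform signs \(e_j\). The
algorithm of \citet{blum2003} takes time \(2^{O(k/\log k)}\). For a \(k\)-sparse
parity on \(kD\) variables, a random arrangement into rows separates the relevant
variables with probability at least \(k!/k^k\). Known algorithms for that problem
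take time \(D^{\Omega(k)}\) \citep{valiant2015}.

\begin{corollary}[Computational curse of horizon]\label{cor:lpn}
Consider learners that solve all instances satisfying
Conditions~\ref{c1}--\ref{c3} at the stated value of \(\eps\).
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Under~\ref{h1}, for each \(\vartheta\in(0,1/2]\), none runs in polynomial
time at \(\eps=H^{-1/2+\vartheta}\).
\item Under~\ref{h2}, none runs in polynomial time at
\(\eps=\min\{1,H^{-1/2}(\log H)^{6/c}\}\).
\item Under~\ref{h3}, none runs in time \((BH)^{O(1)}e^{o(\Lambda)}\) at
\(\eps=1\).
\end{enumerate}
\end{corollary}

\section{Discussion}

Bellman completeness plays two roles. It makes the value function identifiable
from few samples, and it lets regression find that function. For evaluation,
occupancy weighting takes over both roles. For control, matched occupancies take
over only the first. The largest policy change that can be optimized efficiently
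has order \(\sqrt{1-\gamma}\) per step, and unweighted FQI already attains this
order.

Some gaps remain. The threshold is exact for statistical queries, but for general
algorithms it is conditional and holds up to logarithmic factors. We do not
determine the exponent between \(\Lambda^{1/5}\) and \(\Lambda\). In our
instances the reward and next state are dependent given the state and action,
and suboptimal policies can shift the state distribution. The reduction does not
cover rewarded online interaction or resets to a visited state. These are natural
places to look for assumptions that make control tractable without completeness.

\appendix

\paragraph{Appendix roadmap.}
Appendix~\ref{app:tech} records two facts about the hypercube.
Appendix~\ref{app:upper} proves the upper bounds. Appendix~\ref{app:lower}
verifies the construction and then proves the two lower bounds and their
corollaries.

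\section{Technical Lemmas}\label{app:tech}

\begin{lemma}[Majority and parity]\label{lem:maj}
Fix a window \(W\) and write \(b_j:=u_j\cdot x_j\). For uniform signs in \(x\)
and every \(j\in W\),
\[
\E_0[\maj\cdot b_j]=\E_0[\maj\cdot\chi]=\kappa\ge(2k)^{-1/2},
\qquad \E_0|z|=k\kappa,
\]
and the functions \(\maj\), \(|z|\chi\), and \(\maj\cdot b_j\chi\) have mean zero.
\end{lemma}

\begin{proof}
Given the other \(k-1\) bits, the mean of \(\maj\cdot b_j\) is the indicator that
those bits sum to zero. This event has probability \(\kappa\), and on it their
product is \((-1)^{(k-1)/2}=1\). This proves the first two identities. Summing
the first over \(j\) gives \(\E_0|z|=k\kappa\). The lower bound on \(\kappa\)
follows from \(4^{-m}\binom{2m}m\ge1/(2\sqrt m)\). Since \(k\) is odd, the last
three functions change sign under \(x\mapsto-x\).
\end{proof}

Put \(c_\rho:=\alpha\delta/12\) and \(C_\rho:=4/c_\rho^2\). Since
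\(H\eps=\sqrt{H\Lambda}\), \(\gamma\ge1/2\), and \(1-\gamma^2\le2/H\), the
constants in \eqref{eq:constants} satisfy
\begin{equation}\label{eq:L}
L\ge c_\rho\,k^{-3/2}\sqrt{H\Lambda},
\qquad\text{and}\qquad
H\eps gk\kappa/5\ge2\sqrt H\quad\text{if }\Lambda\ge C_\rho k^4 .
\end{equation}
The condition \(\Lambda\ge C_\rho k^4\) also implies \(H\ge2k\).

\begin{lemma}[A bounded substitute for the sum]\label{lem:dual}
There is an odd function \(\psi:\{\pm1\}^H\to\mathbb R\) with
\(|\psi|\le2k\sqrt H\) such that \(\sum_jb_j-\psi(b)\) contains no monomial of
degree at most \(k\).
\end{lemma}

\begin{proof}
Norms in this proof refer to the uniform law. Let \(q=\sum_{m\le k}q_m\) be a
multilinear polynomial, with \(q_m\) homogeneous of degree \(m\). For
\(|t|\le1\), the function \(\sum_mt^mq_m\) is an average of \(q\) over random sign
flips, so its \(L^1\) norm is at most \(\|q\|_1\). Hence
\(P(t):=\sum_mt^m\E[\sgn(q_1)q_m]\) is bounded by \(\|q\|_1\) on \([-1,1]\).
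Bernstein's inequality, \(|P'(0)|\le k\max_{[-1,1]}|P|\), gives
\(\|q_1\|_1\le k\|q\|_1\). Khintchine's inequality gives
\(\|q_1\|_2\le2\|q_1\|_1\). Therefore
\[
\Bigl|\E\Bigl[q\sum_jb_j\Bigr]\Bigr|\le\sqrt H\,\|q_1\|_2\le2k\sqrt H\,\|q\|_1 .
\]
By the Hahn--Banach theorem, this functional of \(q\) equals \(\E[q\psi]\) for
some \(\psi\) with \(|\psi|\le2k\sqrt H\). The odd part of \(\psi\) has the same
properties.
\end{proof}

\section{Proofs of the Upper Bounds}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
With \(a\) uniform, \(V_Q(s)=\max_{|t|\le\eps}\E_a[(1+ta)Q(s,a)]\). The weight
\(1+ta\) is nonnegative, has mean one, and has second moment at most
\(1+\eps^2\). By interpolation between \(L^1\) and \(L^2\), its norm with exponent
\(p/(p-1)\) is at most \((1+\eps^2)^{1/p}\). H\"older's inequality gives
\[
|V_Q(s)-V_{Q'}(s)|^p\le(1+\eps^2)\,\E_a|Q(s,a)-Q'(s,a)|^p .
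\]
By Jensen's inequality,
\(\|\mathcal TQ-\mathcal TQ'\|_p^p\le\gamma^p\E|V_Q(S')-V_{Q'}(S')|^p\). Finally,
\(S'\sim\nu\) by Condition~\ref{c2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
\emph{Step 1: Population objective.}
Let \(F\) be the population version of \(F_n\). For every \(\pi\in\Pi_\eps\) we
have \(\sum_a\pi(a\mid s)Q^\star(s,a)\le V^\star(s)\). Hence
\(\E\ell_{\theta^\star,\theta'}\le0\) for all \(\theta'\), and
\(F(\theta^\star)\le\E_\nu V^\star\).

For general \(\theta\), put \(h:=V^\star-V_\theta\) and let \(P_\star\) be the
state transition operator of \(\pi^\star\). The Bellman equation and
Condition~\ref{c3} give
\[
\E\ell_{\theta,\theta^\star}
=\E_\nu[\mathbf 1\{h>0\}(h-\gamma P_\star h)]
\ge\E_\nu h_+-\gamma\E_\nu P_\star h_+
=\E_\nu h_+/H .
\]
Thus \(F(\theta)-F(\theta^\star)\ge-\E_\nu h+2\E_\nu h_+=\E_\nu|h|\).

\emph{Step 2: Uniform deviations.}
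We use two standard facts. First, sets defined by a fixed number of polynomial
inequalities of fixed degree in \(q\) real parameters have VC dimension \(O(q)\)
\citep{goldberg1995}. Second, for a class bounded by \(M\) whose subgraphs have
VC dimension \(v\), with probability at least \(1-\tau\) all empirical means are
within \(CM\{(v+\log(2/\tau))/n\}^{1/2}\) of their expectations \citep{vdv1996}.

For each \(s\), \(V_\theta(s)\) is the maximum of two linear forms in \(\theta\).
Both facts therefore apply, with \(v=O(d)\), to the classes \(V_\theta(S)\),
\(\ell_{\theta,\theta'}\), and \(e^\top\phi\,\{R+\gamma V_\theta(S')\}\) with
\(\|e\|\le1\). Their envelopes are \(BH\), \(6BH\), and \(2B^2H\). Write
\(r_n:=\{(d+\log(2/\tau))/n\}^{1/2}\). On the resulting event,
\(\sup|F_n-F|\le CBH^2r_n\), so Step~1 gives
\(\E_\nu|V_{\bar\theta}-V^\star|\le CBH^2r_n\).

\emph{Step 3: Final regression.}
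Condition~\ref{c1} gives \(\theta^\star=\E[\phi\{R+\gamma V^\star(S')\}]\). Since
\(S'\sim\nu\),
\[
\|\widehat\theta-\theta^\star\|
\le CB^2Hr_n+B\,\E_\nu|V_{\bar\theta}-V^\star|\le CB^2H^2r_n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Suppose that all estimates have the stated accuracy. Fix \(l\) and let
\(U:=\mathcal T\widehat Q^{(l)}\). Then \(|U|\le1+\gamma H=H\), so clipping does
not increase the distance to \(U\). At an update, \(|m|\le1\) and
\(\sgn(\widehat c_m)\E[m(U-f)]\ge H\mu/2\). Hence \(\|U-f\|_2^2\) falls by at
least \(H^2\mu^2/4\), and there are at most \(4/\mu^2\) updates. At termination,
\(|\E[m(U-f)]|\le H\mu\) for every monomial \(m\).

The function \(f-Q^\star\) is a linear form in \((f/H,\phi/B)\) whose coefficients
have \(\ell_1\) norm at most \(H+B\sqrt d\,H\le2B^2H\). Expanding its
\((p-1)\)st power gives
\[
|\E[(f-Q^\star)^{p-1}(f-U)]|\le(2B^2H)^p\mu=\eta_0^p,
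\qquad\eta_0:=\eta/(12H).
\]
Let \(e:=\|f-Q^\star\|_p\). Since \(p\) is even, H\"older's inequality gives
\(e^p\le\eta_0^p+e^{p-1}\|U-Q^\star\|_p\). It follows that
\(e\le\eta_0+\|U-Q^\star\|_p\). Because \(p\ge2\Lambda\),
Lemma~\ref{lem:contract} yields
\[
\|\widehat Q^{(l+1)}-Q^\star\|_p
\le\eta_0+\exp\{-1/(2H)\}\,\|\widehat Q^{(l)}-Q^\star\|_p .
\]
Iterating, \(\|\widehat Q^{(K)}-Q^\star\|_2\le3H\eta_0+\eta/4=\eta/2\). By
Bessel's inequality, \(\E[\phi\,\widehat Q^{(K)}]\) is within \(\eta/2\) of
\(\theta^\star\).

There are at most \(K(1+4/\mu^2)\) rounds, each with at most \((d+1)^{p-1}\)
monomials. Each iterate is evaluated by replaying at most \(4/\mu^2\) updates.
Hoeffding's inequality and a union bound give the stated sample size and running
time.
\end{proof}

\section{Proofs of the Main Results}\label{app:lower}

\subsection{Verification of the Construction}

\begin{proof}[Proof of Proposition~\ref{prop}]
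\emph{Step 1: Bellman equation.}
Given \(s\), the index \(i\) is uniform on \(W\), and \eqref{eq:density} gives
\[
\E[\omega\mid s]=\frac{\alpha\chi(x)}{1+\lambda(y)\chi(x)}
=-\E[u_i\cdot\xi\mid s].
\]
Hence \(\E[u_i\cdot\zeta+(1-\delta)\omega\mid s]=\delta z(x)/k=gz(x)\). Each row
in \(W\) is overwritten with probability \(1/k\), so
\begin{equation}\label{eq:drift}
\E[Z(y')+(1-\delta)a\omega\mid s,a]=\langle u,\widetilde y\rangle+ga\,z(x).
\end{equation}
Let \(Q\) be the function in part~(a). Since \(z\) is an odd integer,
\(|z+\frac12|=|z|+\frac12\maj\ge\frac12\). This gives the stated tilt and gap, and
\(5V_Q=c+\langle u,\widetilde y\rangle+\eps g(|z|+\frac12\maj)\). If \(x\) has
density \(1+\lambda(y)\chi\), then its window is uniform, and
Lemma~\ref{lem:maj} gives
\begin{equation}\label{eq:offer}
\E[\widetilde y\mid y]=\gamma y,\qquad
\E[\,|z|\mid y]=k\kappa,\qquad
\E[\maj\mid y]=\kappa\lambda(y).
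\end{equation}
The definitions of \(c\) and \(L\) give \(\gamma(c+\eps gk\kappa)=c\) and
\(\gamma\eps g\kappa\lambda/2=(1-\gamma^2)G\). Therefore
\[
\E[3\omega'+5\gamma V_Q(S')\mid y']
=(1-\gamma^2)\{Z(y')-G(y')\}+c+\gamma^2Z(y')+(1-\gamma^2)G(y')
=c+Z(y').
\]
Adding the other two reward terms and using \eqref{eq:drift} gives
\(\mathcal TQ=Q\). This proves~(a).

\emph{Step 2: Stationarity.}
Consider the tilt \(t\maj(x)\) with \(t\in\{0,\eps\}\). Condition on \(y\), and
let the offer have density \(1+\lambda(y)\chi\). The law of \((W,i)\) does not
depend on \(y\); condition on this pair as well. The density \eqref{eq:density}
and the action involve \(x\) and \(\xi\) only through their secret positions. The
other entries of \(A\zeta\) are therefore independent uniform signs, independent
of its secret entry. For that entry, Lemma~\ref{lem:maj} gives
\[
\E[A\,u_i\cdot\zeta\mid y,W,i]
=t\delta\,\E_0[\maj\cdot b_i(1+\lambda\chi)]-t(1-\delta)\alpha\,\E_0[\maj\cdot\chi]
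=t\kappa\{\delta-(1-\delta)\alpha\}=0 .
\]
Thus row \(i\) is replaced by a uniform row, independently of \(y\). This
preserves the uniform law of the ledger, and the next offer has the required
conditional law. Conditions~\ref{c2} and~\ref{c3} follow.

\emph{Step 3: Features.}
Let \(v\ge(1-1/k)^2\ge1/2\) be the common second moment of the entries of
\(\widetilde y\) under \(\nu\). Set
\[
\phi(s,a):=\bigl(1,\ a,\ \sqrt{H/k}\;ax,\ \widetilde y/\sqrt v\bigr).
\]
Then \(Q^\star\) is linear in \(\phi\), and \(\|\phi\|^2\le2+3HD\le2d\). Under
\(\nu_b\), the action is an independent uniform sign, and \(y\) is uniform and
independent of \(W\). Since \(G\) is odd, \(\E\lambda(y)=0\), so \(x\) is
marginally a uniform offer. Hence \(\E[\phi\phi^\top]=I\). This proves~(b).

\emph{Step 4: Returns.}
By \eqref{eq:offer}, \(5J^\star=c+\eps gk\kappa=H\eps gk\kappa\). Under every
policy and at every time, the offer has density \(1+\lambda(y)\chi\) given the
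ledger. So \eqref{eq:pd} and \eqref{eq:offer} give
\[
5J(\pi)=Hg\,\E_{d^\pi}\bigl[A\,z(X)+A/2-\eps\kappa\lambda/2\bigr].
\]
All three terms have mean zero under \(\pi_b\). For \(\pi\in\Pi_\eps\), the mean
of the first is at most \(\eps k\kappa\) in absolute value, and the other two
contribute at most \(\eps\). Dividing by \(5J^\star\) and using
\(k\kappa\ge\sqrt{k/2}\) proves~(c).
\end{proof}

\subsection{Proof of the Statistical-Query Bound}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Take \(\rho=1/2\) and \(C=C_\rho\). Draw the rows of \(u\) independently and
uniformly from the signed basis vectors, and write \(\mathbf E\) for the average
over \(u\). With \(\psi\) from Lemma~\ref{lem:dual}, let
\(G(y):=\psi\bigl((u_j\cdot y_j)_j\bigr)\). By \eqref{eq:L}, \(|G|\le L\) and
\(J^\star\ge2\sqrt H\). The \emph{null MDP} has the same transition steps, with
\(p_y=1\) and \(\lambda=o=0\). It does not depend on \(u\). We extend \(\E_0\) to
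denote expectation over one logged transition of the null MDP, including its
latent variables.

\emph{Step 1: One query.}
The likelihood ratio of all variables in one logged transition, relative to the
null, is
\[
\mathcal L_u=p_y(x,i,\xi,\omega)\{1+\lambda(y')\chi(x')\}\{1+\omega'o(y')\}\le8 .
\]
Hence \(\E_0(\mathcal L_u-1)^2\le8\). Condition on both windows, on
\(i,a,\omega,\omega'\), and on the coin that selects \(\zeta\). Under the null,
the signs in \((y,x,\xi,x')\) remain independent and uniform. Regard \(\xi\) as
lying in row \(i\), and expand in monomials of these signs. We have
\[
\mathcal L_u-1=\omega'o(y')+\chi(x)\,F_1+\chi(x')\,F_2,
\]
where \(F_1\) depends on \(x\) only through \(x_i\), and \(F_2\) does not depend
on \(x'\). Every monomial uses only secret positions. Each also involves at least
\(k-1\) distinct rows. For the first term this follows from Lemma~\ref{lem:dual},
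and for the others from the parity factor.

Let \(\Pi_u\) project onto the monomials with these two properties. A fixed
monomial involving at least \(k-1\) rows uses only secret positions with
probability at most \(D^{1-k}\). For a fixed query \(f\), Cauchy--Schwarz and
Parseval's identity therefore give
\[
\mathbf E\bigl(\E_0[f(\mathcal L_u-1)]\bigr)^2
\le8\,\mathbf E\,\E_0(\Pi_uf)^2\le8D^{1-k}.
\]

\emph{Step 2: Adaptive queries.}
Answer each query with its null mean whenever that answer is valid, and with its
true mean otherwise. Fix the learner's random seed. If all answers are null
means, the learner asks \(N\) fixed queries and outputs a fixed policy \(\pi_0\).
By Step~1 and Chebyshev's inequality, the actual run differs from this one with
probability at most \(8ND^{1-k}/\Delta^2\le1/16\).

\emph{Step 3: A fixed policy has a small score.}
Let \(t(y,x)\) be the tilt of \(\pi_0\). For a fixed ledger \(y\), define
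\[
\Gamma_u(y):=\E_0\bigl|\,\E_0[t(y,x)\chi(x)\mid W,i,x_i]\,\bigr| .
\]
Up to sign, the inner expectation is one of \(D^{k-1}\) distinct Fourier
coefficients of \(t\), chosen uniformly by \(u\). Parseval's identity gives
\(\mathbf E\,\Gamma_u(y)\le\eps D^{(1-k)/2}\).

Given \(y\), the next ledger is determined by \((W,i,x_i,\xi,a)\) and an
independent coin. Relative to the uniform law, the densities of this tuple in the
true and null MDPs differ by
\[
a\,\{\lambda(y)-\alpha\,u_i\cdot\xi\}\,\E_0[t\chi\mid W,i,x_i].
\]
The two ledger kernels at \(y\) are thus within \(\Gamma_u(y)\) in total
variation. Telescope along the null chain, whose law does not depend on \(u\). The
ledger laws at time \(l\) are then within \(lD^{(1-k)/2}\) in total variation, on
average over \(u\).

In the true MDP,
\[
h_u(y):=\E[A\,z(X)\mid y]=\E_0[tz]+\lambda(y)\E_0[tz\chi],
\qquad|h_u(y)|\le\eps k\kappa .
\]
The first term averages to zero over \(u\), because \(\mathbf Eu=0\). The second
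is at most \(k\Gamma_u(y)\) in absolute value, because
\(\E_0[tz\chi]=k\E_0[t\chi\,u_i\cdot x_i]\). Now integrate \(h_u\) against the
null ledger law, add the total variation error, and average over the geometric
time \(l\), whose mean is less than \(H\). This gives
\[
\mathbf E\score_u(\pi_0)\le(\kappa^{-1}+2H)D^{(1-k)/2}\le3HD^{(1-k)/2}\le1/8 .
\]

\emph{Step 4: Conclusion.}
Scores lie in \([-1,1]\). Steps~2 and~3 and Proposition~\ref{prop}(c) show that
the average of \(J(\widehat\pi)/J^\star\) over \(u\) and the seed is at most
\(1/8+2/16+\sqrt{2/k}<1/2\). Some \(u\) does no better than this average.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Algorithm~\ref{alg} uses the data only through means of bounded functions. For
bounded \(\Lambda\), it is therefore a polynomial statistical-query learner. If
\(\Lambda\) is unbounded, then for every admissible \(k\) there is an \(H\) with
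\(\Lambda\ge Ck^5\). Fix this \(H\) and let \(D\to\infty\). Then \(B^2=O(D)\),
while Theorem~\ref{thm:sq} requires \(N/\Delta^2>D^{k-1}/128\). No single
polynomial meets this requirement for all \(k\).
\end{proof}

\subsection{Proof of the Reduction from Noisy Parity}

\begin{proof}[Proof of Theorem~\ref{thm:lpn}]
Use secrets whose row \(u_j\) depends only on \(j\) modulo \(k\). For
\(j\in\mathbb Z_k\), let \(Y_j\) be the sum of the ledger rows congruent to \(j\),
and let \(\overline Y_j\) be \(Y_j\) with its entries clipped to \([-L/k,L/k]\).
Set
\[
G(y):=\sum_{j\in\mathbb Z_k}u_j\cdot\overline Y_j .
\]
This function is odd and bounded by \(L\). Proposition~\ref{prop} and
\eqref{eq:L} give the stated properties of the family.

Given access to \(\Par(k,D)\) samples, draw a uniform \(k\times D\) sign matrix
\(\sigma\) and keep it from the learner. In the planted case, define \(u\) by
keeping the entries \(\sigma_{j,\iota_j}\) and setting the others to zero. Extend
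\(\sigma\) and \(u\) periodically to \(H\) rows. Write \(\circ\) for the entrywise
product.

\emph{Step 1: Sampling \(p_y\) without the secret.}
Draw \(W,i,\xi,\omega\) as under \(\E_0\). Take a fresh sample \((x^0,\ell)\), form
\(\sigma\circ x^0\), and multiply its first row by \(\ell\). Place the rows in
\(W\) according to their residues modulo \(k\). In the planted case, the resulting
offer has density \(1+\rho\chi\). Multiplying its row of residue \(j\) entrywise by
a sign vector \(v\) changes the density to \(1+\rho\,v_{\iota_j}\chi\). Do this for
one of the following choices, each with probability \(1/3\).
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Take \(j\) uniform, and \(v\) a random sign vector with mean
\((k/L)\,\sigma_j\circ\overline Y_j\). The density becomes
\(1+3\lambda(y)\chi\).
\item Take \(j=0\) and \(v=(\omega,\ldots,\omega)\). The density becomes
\(1+3\alpha\omega\chi\).
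\item Take \(j=i\bmod k\) and \(v=-\sigma_j\circ\xi\). The density becomes
\(1-3\alpha(u_i\cdot\xi)\chi\).
\end{enumerate}
The average of these densities is \eqref{eq:density}. In the null case, the tuple
\((x,i,\xi,\omega)\) instead has the law underlying \(\E_0\), whatever \(\sigma\)
and \(y\) are.

\emph{Step 2: Simulating the environment.}
Start each episode with a uniform ledger. On reaching a ledger \(y\), draw
\((x,i,\xi,\omega)\) by Step~1, reveal \((y,x)\), and store \((i,\xi,\omega)\).
Once the action is chosen, use the stored triple to form \(y'\). In the planted
case, given \(\sigma\) and everything revealed, the triple has law
\(p_y(\cdot\mid x)\). The states therefore have exactly the right law under any
adaptive choice of actions.

For logged rewards, use the stored \(\omega\) and a uniform sign \(\omega'\). This
is exact unless \(o(y')\ne0\), which requires \(|u_j\cdot Y_j'|>L/k\) for some
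\(j\). In a logged transition \(y'\) is uniform, so \(u_j\cdot Y_j'\) is a sum of
\(H/k\) independent uniform signs. By Hoeffding's inequality, \eqref{eq:L}, and
\eqref{eq:budget}, the probability that this happens in some logged transition is
at most
\[
2kn\exp\Bigl(-\frac{L^2}{2kH}\Bigr)
\le2kn\exp\Bigl(-\frac{c_\rho^2\Lambda}{2k^4}\Bigr)\le\frac1{2k}.
\]
Run the learner on the simulation. On true data, Proposition~\ref{prop}(c) gives
\(\E\score_u(\widehat\pi)\ge3/\sqrt k\). On the planted simulation, this
expectation is thus at least \(3/\sqrt k-1/k\ge2/\sqrt k\).

\emph{Step 3: The test.}
Simulate a fresh episode of \(\widehat\pi\) and stop it after each action with
probability \(1/H\). No rewards are needed. Let \(X\) and \(A\) be the final offer
and action, and put \(\Xi:=A\langle\sigma,X\rangle\in[-kD,kD]\).

In the null case, \((X,A)\) is independent of \(\sigma\), so \(\E\Xi=0\). In the
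planted case, the law of \((X,A)\) given \(\sigma\) depends on \(\sigma\) only
through \(u\). The remaining entries of \(\sigma\) are therefore independent of
\((X,A)\), and they have mean zero. Since the final pair is drawn from
\(d^{\widehat\pi}\),
\[
\E\Xi=\E[A\,z(X)]=\eps k\kappa\,\E\score_u(\widehat\pi)\ge\eps .
\]
Average \(O(k^2D^2/\eps^2)\) independent copies of \(\Xi\) and compare the result
with \(\eps/2\). By Hoeffding's inequality, this names the case with probability
at least \(0.9\). Since \(\eps^{-2}\le H\), the expected running time is a fixed
polynomial in \(T\), \(d\), and \(H\). Stopping at ten times that bound leaves a
success probability of at least \(0.8\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lpn}]
One can increase \(k\) by appending uniform rows and multiplying the label by
their first entries. We may therefore assume \(k\ge101\) and \(k\equiv1\pmod4\).
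Since \(J^\star\ge2\), a learner that solves the instances of
Theorem~\ref{thm:lpn} achieves \(J^\star/2\ge5J^\star/\sqrt k\) in expectation.

(a) Take \(D=2\) and \(H=k\lceil k^{3/\vartheta}\rceil\). Then
\(\Lambda=H^{2\vartheta}\ge k^6\), and a polynomial-time learner has
\(n\le T=k^{O(1)}\). So \eqref{eq:budget} holds for large \(k\), and
Theorem~\ref{thm:lpn} contradicts~\ref{h1}.

(b) Take \(D=2\) and \(H=k\lceil\exp(k^{c/2})\rceil\). For large \(k\), we have
\(\Lambda=(\log H)^{12/c}\ge k^6\) and \(\log T=O(k^{c/2})\). Again
\eqref{eq:budget} holds. The solver runs in time \(\exp\{O(k^{c/2})\}\), which
contradicts~\ref{h2}.

(c) Suppose that the learner runs in time \((BH)^me^{o(\Lambda)}\) for an integer
\(m\). Fix \(k\), put \(n=D^{m+1}\), and let \(H=\Lambda\) be the least multiple of
\(k\) that satisfies \eqref{eq:budget}. As \(D\to\infty\), we have
\(H=O(\log D)\) and \(B=D^{1/2+o(1)}\). The learner's running time is then
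\(D^{m/2+o(1)}\le n\). Theorem~\ref{thm:lpn} with \(T=n\) solves \(\Par(k,D)\) in
time \(O(D^{C_0(m+3)})\). This exponent does not depend on \(k\), which
contradicts~\ref{h3}.
\end{proof}

\end{document}
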